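\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ni}{N^{\mathrm{in}}}
\newcommand{\No}{N^{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{D_{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf The minimax rates of online learning with feedback graphs\\ against finite-state adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax policy regret, up to logarithmic factors, for every feedback graph when the adversary's losses depend on the past through a finite, observable state. The adversary may steer the state, and we make no assumption of mixing, reachability or resets. The regret is $\widetilde\Theta(T^\theta)$, where $\theta$ is computed from the discounted values of auxiliary stochastic games. The exponents that occur are exactly $1/2$ and the rational numbers in $[2/3,1]$. In particular, there is a class of adversaries with seven states against which every strongly-observable graph has regret $\widetilde\Theta(T^{2/3})$, while the revealing action game has regret $\Theta(T^{3/4})$. If the state is hidden, it is undecidable whether sublinear regret is attainable.
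\end{abstract}

\section{Introduction}

Online learning is commonly modeled as a $T$-round game in which a player selects actions and an adversary assigns losses to them~\cite{CL06}. What the player learns in each round may be described by a directed \emph{feedback graph} on the actions~\cite{MS11}, where playing an action reveals the losses of its out-neighbors. Against an oblivious adversary, Alon et al.~\cite{ACDK15} showed that the graph places the game in one of three classes, with regret exponent $1/2$, $2/3$ or $1$. The same three exponents account for all nontrivial finite partial monitoring games~\cite{BFPRS14}.

An \emph{adaptive} adversary reacts to earlier actions, and performance is then measured by \emph{policy regret}. Learning is impossible without some restriction, and the usual one lets each loss depend only on a window of recent actions. Arora et al.~\cite{ADT12} showed that mini-batching then turns a bandit regret exponent $q$ into a policy regret exponent $1/(2-q)$. The resulting $T^{2/3}$ rate for finitely many arms is optimal~\cite{CDS13,DDKP14}. Feng and Loh~\cite{FL18} brought feedback graphs into this setting. They gave bounds of $\widetilde\cO(T^{2/3})$ and $\widetilde\cO(T^{3/4})$ for strongly- and weakly-observable graphs, and showed that the first cannot be improved even with full information. They asked whether $T^{3/4}$ is ever necessary, whether weakly-observable graphs split into several classes, and whether adaptive adversaries create exponents between $1/2$ and $2/3$ or between $2/3$ and $1$. Later work on graphs concentrated on switching costs~\cite{RF19,AMM19}. Cesa-Bianchi et al.~\cite{CCCEFK26} recently classified all graphs in that model, again finding only the exponents $1/2$, $2/3$ and $1$.

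A window is a special kind of bounded memory, since it erases every deviation after a fixed time. An adversary with a few bits of memory might instead keep a count, hold a grudge, or decide whether to forgive. Polynomial rates for such state-dependent losses are known under assumptions that make deviations cheap. These include uniform mixing~\cite{EKM09,NGSA14,ABS13}, fixed communicating transitions~\cite{DH13,CT21}, stability of the dynamics~\cite{BS20}, and episodes with smoothly responding opponents~\cite{Aro26}. Our goal is to classify finite-state adversaries without any assumption of this kind.

Our results are the following:
\begin{itemize}
\item For every finite memory structure with an observable state and every feedback graph, the minimax policy regret is $\widetilde\Theta(T^\theta)$ for an explicit, computable exponent $\theta$ (Theorem~\ref{thm:main}).
\item The set of exponents is exactly $\{1/2\}\cup(\mathbb{Q}\cap[2/3,1])$ (Corollary~\ref{cor:all}). In this model, no game lies between $1/2$ and $2/3$, and games are dense between $2/3$ and $1$.
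\item For window memory, the rate $T^{3/4}$ never occurs (Corollary~\ref{cor:window}). For a suitable memory with seven states, the rates $T^{2/3}$ and $T^{3/4}$ of Feng and Loh are both tight, the latter in the revealing action game. Weakly-observable graphs can split into arbitrarily many classes (Corollary~\ref{cor:all}).
\item When the state is hidden, no computable classification exists (Theorem~\ref{thm:hidden}).
\end{itemize}
Table~\ref{tab:summary} in Appendix~\ref{app:summary} compares these results with earlier ones.

Our algorithms build on mini-batching~\cite{ADT12} and on the idea of catching up with the trajectory of a comparator~\cite{DH13,CT21}. One of our lower bounds uses the random walk of Dekel et al.~\cite{DDKP14}. The new difficulty is that a deviation has no fixed price. The player can repair it quickly at some risk of lasting damage, or slowly at a smaller risk, and the adversary influences the outcome. We show that the correct price is the value of a stochastic game with discount rate $1/T$. This value serves as a potential that charges the player for each informative deviation, even if its consequences come much later. Rationality of the exponent then follows from a theorem of Bewley and Kohlberg~\cite{BK76}.

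Section~\ref{sec:background} introduces the model and states the classification. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:reveal} realizes every exponent, Section~\ref{sec:hidden} treats hidden states, and Section~\ref{sec:discussion} lists open questions. The appendices contain the remaining proofs.

\textbf{Notation:} We abbreviate $(x_1,\dots,x_t)$ by $x_{1:t}$. Asymptotic notation refers to $T\to\infty$, with constants that may depend on the memory structure and the graph. A tilde hides factors polylogarithmic in $T$.

\section{Background and preliminaries}
\label{sec:background}

We first describe the adversaries and the feedback, and then define the quantities that determine the regret.

\subsection{Finite-state adversaries and policy regret}

Let $V=\{1,\dots,K\}$ be the set of actions, where $K\ge2$.

\begin{definition}[Memory structure]
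A \emph{memory structure} $\cM=(S,s^\circ,Y,\delta)$ consists of a finite set $S$ of states, an initial state $s^\circ$, a finite set $Y$ of \emph{moves}, and a map $\delta:S\times V\times Y\to S$. An \emph{$\cM$-adversary} fixes, before play, arbitrary loss tables $\ell_t:S\times V\to[0,1]$ and an arbitrary \emph{move rule} $y_t:V^{t-1}\to Y$, for $t\le T$. An action sequence $x_{1:T}$ then determines states and losses by
\[
s_1=s^\circ,\qquad s_{t+1}=\delta\big(s_t,x_t,y_t(x_{1:t-1})\big),\qquad f_t(x_{1:t})=\ell_t(s_t,x_t).
\]
\end{definition}

A move may thus depend on all earlier actions, but not on the current one. A single state gives the oblivious adversaries. Taking $|Y|=1$ and letting the state record the last $m$ actions gives the adversaries with memory of size $m$ in~\cite{ADT12,CDS13,FL18}, which we call \emph{window memory}.

The policy regret~\cite{ADT12} of a player who chooses $X_{1:T}$ is
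\[
R_T=\sum_{t=1}^T f_t(X_{1:t})-\min_{i\in V}\sum_{t=1}^T f_t(i,\dots,i).
\]
Each constant sequence is evaluated along the states that it would itself have produced.

\subsection{Feedback graphs}

Let $G$ be a directed graph on $V$, possibly with self-loops, with in- and out-neighborhoods $\Ni$ and $\No$. The player knows $\cM$, $G$ and $T$. In round $t$ it sees $s_t$, draws $X_t$, and observes
\[
f_t(X_{1:t-1},j)=\ell_t(s_t,j),\qquad j\in\No(X_t).
\]
As in~\cite{CDS13,FL18}, side observations concern the current action with the past held fixed. The player does not see the moves, or the losses at other states. The minimax policy regret is $R_T^*(\cM,G)=\inf\sup\E[R_T]$, where the infimum is over randomized players and the supremum is over $\cM$-adversaries.

Following~\cite{ACDK15}, a vertex is \emph{observable} if it has an in-neighbor, and \emph{strongly-observable} if it has a self-loop or every other vertex is an in-neighbor. A graph has either property if all its vertices do. An observable vertex or graph that is not strongly-observable is \emph{weakly-observable}.

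\subsection{Regimes and recovery games}

Let $n=|S|$ and $P=n!$. For an action $i$, let $H_i$ be the directed graph with edges $s\to\delta(s,i,y)$, $y\in Y$, restricted to the states reachable from $s^\circ$ along such edges.

\begin{definition}[Settling]
The structure $\cM$ \emph{settles} if, for every $i$, each state on a cycle of $H_i$ has exactly one successor in $H_i$.
\end{definition}

We will show that every other structure has linear regret. Suppose for now that $\cM$ settles. Every infinite walk $s_1=s^\circ,s_2,\dots$ in $H_i$ enters a cycle by round $n$ and never leaves it. It therefore agrees, for $t\ge n$, with a $P$-periodic sequence $(u_t)_{t\in\mathbb Z}$. We call this sequence, together with the action $a(u)=i$, a \emph{regime} $u$. There are finitely many regimes, and
\begin{equation}\label{eq:regime}
\delta(u_t,a(u),y)=u_{t+1}\qquad\text{for all }t\text{ and }y.
\end{equation}
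The player \emph{is at} $u$ in round $t$ if $s_t=u_t$, and \emph{follows} $u$ if also $X_t=a(u)$. We write $\ell_t(u)=\ell_t(u_t,a(u))$. Two regimes \emph{meet} if $u_t=v_t$ for some $t$. By~\eqref{eq:regime} and periodicity, distinct regimes with the same action never meet. Hence distinct regimes use distinct entries of the loss table in every round.

\begin{definition}[Recovery game]
The \emph{recovery game} for a regime $w$ is the zero-sum game on positions $(s,t)\in S\times\mathbb Z_P$ in which the player pays $1$ per round until it is at $w$, with discount factor $1-1/T$. Its value $D^w$ is the unique solution of $D^w(w_t,t)=0$ and
\begin{equation}\label{eq:shapley}
D^w(s,t)=1+\Big(1-\frac1T\Big)\min_{p}\max_{y\in Y}\sum_{x\in V}p(x)\,D^w\big(\delta(s,x,y),t+1\big),\qquad s\ne w_t,
\end{equation}
where $p$ ranges over distributions on $V$.
\end{definition}

We use two classical facts about finite discounted stochastic games. The value solves~\eqref{eq:shapley}, and optimal strategies in its one-step matrix games form optimal stationary strategies~\cite{Sha53}. Moreover, for all small discount rates $\lambda$, the value is given by a convergent Laurent series in $\lambda^{1/k}$, for some integer $k$~\cite{BK76}.

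\begin{lemma}\label{lem:recovery}
Fix a regime $w$ and a starting position $(s,t)$. Let $\tau$ be the number of rounds that elapse before the player is first at $w$.
\begin{enumerate}
\item[(a)] The player has a stationary strategy, called \emph{recovering to $w$}, such that $\E[\min\{\tau,T\}]\le2D^w(s,t)$ against every move rule.
\item[(b)] The adversary has a stationary mixed strategy $\beta^w$, uniform on $Y$ whenever the player is at $w$, against which every player has $\E[\min\{\tau,T/2\}]\ge D^w(s,t)/2$. Also, every action $x$ satisfies
$\E_{y\sim\beta^w(s,t)}[D^w(\delta(s,x,y),t+1)]\ge D^w(s,t)-1$.
\item[(c)] For every regime $u$ and all $t,t'$, we have $|D^w(u_t,t)-D^w(u_{t'},t')|\le P$.
\item[(d)] There is a computable rational $r^w(s,t)\in[0,1]$ with $1+D^w(s,t)=\Theta(T^{r^w(s,t)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The discounted cost $T(1-(1-1/T)^\tau)$ lies between $(1-1/e)\min\{\tau,T\}$ and $\min\{\tau,T\}$. Optimal stationary strategies therefore give (a) and the first claim of (b). The second claim follows from~\eqref{eq:shapley} and $D^w\ge0$. Playing $a(u)$ shows that $D^w(u_t,t)\le1+D^w(u_{t+1},t+1)$, which gives (c) by periodicity. The exponent in (d) comes from the leading term of the series, since $0\le D^w\le T$. To compute it, replace $1/T$ by a real variable $\lambda$ in~\eqref{eq:shapley}. For integers $a\ge0$ and $b\ge1$, the statement that $\lambda^a(1+D^w(s,t))^b$ stays between two positive constants for small $\lambda$ is a first-order sentence over the reals. It is decidable by Tarski's theorem, so we may test each fraction $a/b$ in turn.
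\end{proof}

\subsection{The regret exponent}

The player pays both for changing regimes and for inspecting a regime that does not observe itself.

\begin{definition}[Switching and probing exponents]
For distinct regimes $u$ and $v$, define
\[
\rho(u,v)=r^v(u_t,t),\qquad
\sigma(u)=\max_{t}\ \min_{d\in\Ni(a(u))}\ \max_{y\in Y}\ r^u\big(\delta(u_t,d,y),t+1\big),
\]
with $\sigma(u)=1$ if $\Ni(a(u))=\emptyset$. For a set $F$ of regimes, let $\kappa(F)$ be the largest of the numbers $\rho(u,v)$ and $\sigma(u)$ with $u,v\in F$.
\end{definition}

By Lemma~\ref{lem:recovery}(c), $\rho(u,v)$ does not depend on $t$, and it is zero if $u$ and $v$ meet.

\begin{definition}[Free sets]
A set $F$ of regimes is \emph{free} if either (i) all its regimes have the same state sequence and $G$ is strongly-observable, or (ii) any two of its regimes meet and every vertex of $G$ has a self-loop. Let
\[
\theta(F)=\frac12\quad\text{if $F$ is free},\qquad \theta(F)=\frac{2+\kappa(F)}3\quad\text{otherwise}.
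\]
\end{definition}

It remains to say which regimes matter, since the player can rule some out by repeating its first action. An \emph{opening} of $i$ is a walk $\omega=(s_1,\dots,s_{n+1})$ in $H_i$ starting at $s^\circ$, labeled by $i$. Let $F_\omega$ be the set of regimes $w$ for which some move rule makes constant play of $i$ produce $\omega$, and makes constant play of $a(w)$ follow $w$ after round $n$. This set contains a regime of every action, and exactly one regime of $i$. Define
\begin{equation}\label{eq:theta}
\theta(\cM,G)=\min_{i\in V}\ \max_{\omega\text{ an opening of }i}\ \theta(F_\omega)
\end{equation}
if $\cM$ settles, and $\theta(\cM,G)=1$ otherwise. When each action has just one regime, $F_\omega$ is simply the set of all regimes.

\begin{theorem}\label{thm:main}
For every memory structure $\cM$ and feedback graph $G$, the number $\theta=\theta(\cM,G)$ is computable and lies in $\{1/2\}\cup(\mathbb Q\cap[2/3,1])$, and
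\[
R_T^*(\cM,G)=\widetilde\Theta(T^{\theta}).
\]
More precisely, the regret lies between $\Omega(\sqrt T)$ and $\cO(\sqrt T\log T)$ if $\theta=1/2$, and between $\Omega(T^\theta/\log^{2/3}T)$ and $\cO(T^\theta)$ if $2/3\le\theta<1$. It is $\Theta(T)$ if $\theta=1$.
\end{theorem}

The claims about $\theta$ follow from Lemma~\ref{lem:recovery}(d), because the sets $F_\omega$ can be found by enumerating the move rules for $n$ rounds. The next two sections prove the regret bounds.

\begin{corollary}\label{cor:window}
If $|Y|=1$, then $\theta(\cM,G)\in\{1/2,2/3,1\}$. For window memory of size $m\ge1$, every observable graph has exponent $2/3$.
\end{corollary}

\begin{proof}
If $|Y|=1$, a regime is either reachable within $nP$ rounds or unreachable, so every $r^w(s,t)$ is $0$ or $1$. For a window, the regimes are the constant windows. They do not meet, and each is reachable from anywhere in $m$ rounds.
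\end{proof}

Memory need not raise the exponent. Suppose the state is the parity of the number of plays of action $1$, so that the effect of a deviation never fades. Any two regimes then meet, and bandit feedback has exponent $1/2$.

\section{Upper bounds}
\label{sec:upper}

We may assume that $\cM$ settles. The player begins by playing an action that attains the minimum in~\eqref{eq:theta} for $n$ rounds. It sees an opening $\omega$ and sets $F=F_\omega$, so that $\theta(F)\le\theta(\cM,G)$. It is now at a regime of $F$, and every constant sequence follows a regime of $F$ from now on. For a fixed adversary none of this is random. Hence
\begin{equation}\label{eq:reduce}
\E[R_T]\le n+\max_{w\in F}\ \E\sum_{t=n+1}^T\big(\ell_t(s_t,X_t)-\ell_t(w)\big).
\end{equation}

We will use the standard inequality for exponential weights~\cite[proof of Theorem 3.1]{BC12}. If $\widehat L_1,\dots,\widehat L_J$ are nonnegative vectors indexed by $F$ and $q_k(u)\propto\exp(-\eta\sum_{j<k}\widehat L_j(u))$, then for all $w\in F$,
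\begin{equation}\label{eq:hedge}
\sum_{k=1}^J\big(\ip{q_k}{\widehat L_k}-\widehat L_k(w)\big)\le\frac{\ln|F|}\eta+\frac\eta2\sum_{k=1}^J\sum_{u\in F}q_k(u)\widehat L_k(u)^2.
\end{equation}

Suppose that $\kappa(F)<1$, so that every action has an in-neighbor. Let $d(u,t)$ attain the minimum in the definition of $\sigma(u)$ at time $t$. Let $c$ be one plus twice the largest of the values $D^v(u_t,t)$ and $D^u(\delta(u_t,d(u,t),y),t+1)$, over all $u,v\in F$, $t$ and $y$. Then $c=\cO(T^{\kappa(F)})$.

Algorithm~\ref{alg:main} runs Exp3~\cite{ACFS02} over the regimes and takes at most one sample per epoch. An epoch is prolonged whenever a recovery is unfinished. The sampling time is drawn independently of the arrival time, so the adversary can bias the sample only by making the player late.

\begin{algorithm}[ht]
\caption{Exp3 with recovery}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $b=\lceil c^{2/3}T^{1/3}\rceil$, $J=\lceil T/b\rceil$, and $\eta=\sqrt{2\ln|F|/(J|F|)}$
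\FOR{epoch $k=1,\dots,J$, beginning in the current round $t_k$}
\STATE Draw $U_k\sim q_k$, and independently draw $m$ uniformly from $\{t_k,\dots,t_k+b-1\}$
\STATE Set $Z_k=0$ and recover to $U_k$, which takes some number $A_k\ge0$ of rounds
\IF{$t_k+A_k\le m$}
\STATE Follow $U_k$ in the remaining rounds before $m$
\STATE In round $m$, play $d(U_k,m)$ and set $Z_k=\ell_m(U_k)$
\STATE Recover to $U_k$
\ENDIF
\STATE Follow $U_k$ in any remaining rounds before $t_k+b$
\STATE Set $\widehat L_k(u)=Z_k\one\{u=U_k\}/q_k(u)$ for $u\in F$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
After the opening, the player can guarantee $\E[R_T]=\cO(T^{(2+\kappa(F))/3})$.
\end{theorem}

\begin{proof}
The claim is trivial if $\kappa(F)=1$. Otherwise, use Algorithm~\ref{alg:main}. Extend the game beyond round $T$ with zero losses and arbitrary moves. Each epoch lasts at least $b$ rounds, so $J$ epochs cover the game. Let $L_k(u)=\sum_{t=t_k}^{t_k+b-1}\ell_t(u)$. If epoch $k$ has not begun by round $T$, set $L_k=0$ and $Z_k=0$, and draw $U_k$ as usual.

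Let $\cH_k$ be the history before epoch $k$, and let $z_k(u)=\E[Z_k\mid\cH_k,U_k=u]$. Since $m$ is independent of $A_k$,
\[
b\,z_k(u)=\E\Big[\sum_{t=t_k+A_k}^{t_k+b-1}\ell_t(u)\ \Big|\ \cH_k,\ U_k=u\Big].
\]
Every epoch begins at a regime of $F$. By Lemma~\ref{lem:recovery}(a), each recovery therefore occupies at most $c$ of the first $T$ rounds in conditional expectation. It follows that
\begin{equation}\label{eq:bias}
L_k(u)-c\le b\,z_k(u)\le L_k(u).
\end{equation}
Outside the two recoveries and round $m$, every round of epoch $k$ precedes $t_k+b$ and is spent following $U_k$. The expected loss of the epoch is thus at most $\E[L_k(U_k)]+2c+1\le b\,\E[z_k(U_k)]+3c+1$. For any $w\in F$, inequality~\eqref{eq:bias} also gives $b\sum_kz_k(w)\le\sum_{t>n}\ell_t(w)$.

Given $\cH_k$, the vector $\widehat L_k$ has mean $z_k$, and $\sum_uq_k(u)\widehat L_k(u)^2$ has mean at most $|F|$. Taking expectations in~\eqref{eq:hedge} and using~\eqref{eq:reduce}, we obtain
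\[
\E[R_T]\le n+b\sqrt{2J|F|\ln|F|}+(3c+1)J=\cO(c^{1/3}T^{2/3}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:free}
If $F$ is free, the player can guarantee $\E[R_T]=\cO(\sqrt T\log T)$.
\end{theorem}

In a free set, the player can pass between two regimes at no cost when they meet. Different pairs may meet at different times, so there need not be any round in which all regimes are available. Appendix~\ref{app:upper} handles this by using the symmetry of the meeting times. Theorems~\ref{thm:upper} and~\ref{thm:free} give the upper bounds in Theorem~\ref{thm:main}.

\section{Lower bounds}
\label{sec:lower}

Fix a player, and let $R$ be its worst-case expected policy regret. By averaging, $\E[R_T]\le R$ also holds against a random adversary. Losses that ignore the state give an oblivious game, so $R=\Omega(\sqrt T)$~\cite{CL06}. This settles the case $\theta=1/2$. We take $T$ large from now on, so that in particular $R\ge1$.

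\subsection{Memory structures that do not settle}

\begin{theorem}\label{thm:unsettled}
If $\cM$ does not settle, then $R=\Omega(T)$.
\end{theorem}

\begin{proof}
Some $H_i$ has a simple cycle through a state $s'$, and a move $y'$ for which $\delta(s',i,y')$ is not the successor of $s'$ on that cycle. Let $(u_t)$ be a walk in $H_i$ from $s^\circ$ that reaches $s'$ by round $n$ and then goes around the cycle forever. The adversary produces this walk as long as the player has played only $i$, and uses $y'$ on every other history. A player who has deviated cannot have $(s_t,X_t)=(u_t,i)$ both in a round $t\ge n$ with $u_t=s'$ and in the next round. It therefore misses $(u_t,i)$ at least once in any $n+1$ consecutive rounds after round $n$ and after its deviation.

Let $h=\lfloor T/(2n+3)\rfloor\ge n$, and set $\ell_t(s,x)=\one\{x=i\}$ for $t\le h$. Let $q$ be the probability that the player plays only $i$ in these rounds. If all later losses are zero, the regret is at least $qh$. If instead $\ell_t(s,x)=\one\{(s,x)\ne(u_t,i)\}$ for $t>h$, constant play of $i$ loses $h$. A player who has not deviated by round $h$ loses at least $h$, and one who has loses at least $\lfloor(T-h)/(n+1)\rfloor\ge2h$. The regret is then at least $(1-q)h$. Hence $R\ge h/2$.
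\end{proof}

\subsection{Memory structures that settle}

The law of $X_1$ does not depend on the adversary. Choose $i$ with $\bbP(X_1=i)\ge1/K$, and an opening $\omega$ of $i$ such that $F=F_\omega$ satisfies $\theta(F)\ge\theta(\cM,G)$. Write $\kappa=\kappa(F)$, and let $\rho^*$ be the largest switching exponent in $F$. The following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
If $F$ is not free, then $R=\Omega(T^{(2+\kappa)/3}/\log^{2/3}T)$. The logarithmic factor may be dropped if $\kappa>\rho^*$ or $\kappa=1$.
\end{theorem}

We first select two regimes that are expensive to compare. The proof is a case analysis, given in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
If $F$ is not free, there are distinct $u,v\in F$ and a number $c\ge1$ with $c=\Omega(T^\kappa)$ such that one of the following holds.
\begin{itemize}
\item \emph{Switching case.} The regimes $u$ and $v$ do not meet, and $D^v(u_t,t)\ge c$ for all $t$.
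\item \emph{Probing case.} There is a residue $\varphi$ modulo $P$ with the following properties. Call round $t$ a \emph{probe} if $t\equiv\varphi$, $s_t=v_t$ and $X_t\in\Ni(a(v))$. In a probe the player follows neither $u$ nor $v$, and a uniformly random move gives $\E[D^v(s_{t+1},t+1)]\ge c-1$.
\end{itemize}
If $\kappa>\rho^*$, the probing case holds.
\end{lemma}

Let $h=\lfloor T/2\rfloor$, and call $n+1,\dots,h$ the \emph{test rounds}. Fix $\epsilon\in(0,1/8]$. For each $z\in\{-1,0,1\}$ we define a random adversary, with a \emph{benchmark} regime $g$ equal to $u$ if $z=-1$ and to $v$ otherwise.

\emph{Moves.} In the first $n$ rounds, use a move rule that witnesses $g\in F_\omega$. On nonempty histories beginning with $i$, replace it by one fixed rule that produces $\omega$. Constant play of $a(g)$ still leads to $g$. On the event $X_1=i$, the states now respond to the player in the same way for every $z$. For $t>n$, draw independent moves $y_{t,s}\sim\beta^v(s,t)$ in advance, and use $y_{t,s_t}$. By~\eqref{eq:regime}, constant play of $a(g)$ follows $g$ in all these rounds.

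\emph{Losses.} All losses vanish in the first $n$ rounds. In a test round, every entry of the table other than $\ell_t(u)$ and $\ell_t(v)$ equals $1$. In the switching case, set
\[
\ell_t(v)=\mathrm{clip}\big(\tfrac12+W_{t-n}\big),\qquad \ell_t(u)=\mathrm{clip}\big(\tfrac12+W_{t-n}+z\epsilon\big),
\]
where $\mathrm{clip}$ projects onto $[1/4,3/4]$, and $W$ is an independent noise process to be chosen. In the probing case, both losses equal $1/2$, except that for $t\equiv\varphi$ the loss $\ell_t(v)$ is drawn independently from $\{1/4,3/4\}$ with mean $1/2-z\epsilon$. After round $h$, all losses vanish if $z\neq0$. If $z=0$, then after round $h$ we set $\ell_t(v)=0$ and all other entries to $1$.

In every round $t>n$, the excess $\ell_t(s_t,X_t)-\ell_t(g)$ has nonnegative mean given the past and $X_t$. Writing $\bbP_z$ and $\E_z$ for the law of the game conditioned on $X_1=i$, we therefore have
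\begin{equation}\label{eq:cond}
\E_z\sum_{t=n+1}^T\big(\ell_t(s_t,X_t)-\ell_t(g)\big)\le KR.
\end{equation}

We next count the deviations that carry information about $z$. In the probing case, let $N$ be the number of probes among the test rounds. In the switching case, let the \emph{label} of a test round $t$ be whichever of $u$ and $v$ the player was most recently at during rounds $n+1,\dots,t$, and $v$ if it has been at neither. Let $N$ be the number of maximal intervals of test rounds labeled $u$. The key step is that each of these deviations costs order $c$, however the player manages its risk.

\begin{lemma}\label{lem:charge}
In both cases, and for any noise process, $\E_0[N]\le CR/c$, where $C$ depends only on $K$ and $P$.
\end{lemma}

\begin{proof}
Let $\Phi_t=D^v(s_t,t)$. Call a test round \emph{idle} if the player follows neither $u$ nor $v$, and let $B$ be the number of idle rounds. An idle round has excess at least $1/4$. After round $h$, at least $T/2$ rounds remain, and each has excess $1$ until the player is at $v$. By~\eqref{eq:cond} and Lemma~\ref{lem:recovery}(b),
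\begin{equation}\label{eq:budget}
\tfrac14\E_0[B]+\tfrac12\E_0[\Phi_{h+1}]\le KR.
\end{equation}

The test rounds that are not idle form at most $B+1$ maximal runs, and $\Phi$ drops by at most $P$ over each run. Indeed, if $u$ and $v$ do not meet, the player follows a single regime throughout the run, and Lemma~\ref{lem:recovery}(c) applies. If they meet, the same lemma gives $\Phi\le P$ at both. In an idle round, $\Phi$ drops by at most $1$ in expectation given the past and $X_t$, by Lemma~\ref{lem:recovery}(b). Now let $I$ be any union of such runs and idle rounds, where membership of $t$ is determined before the move in round $t$. Then
\begin{equation}\label{eq:drift}
\E_0\sum_{t\in I}(\Phi_t-\Phi_{t+1})\le(P+1)\E_0[B]+P.
\end{equation}

In the switching case, let $I$ be the set of rounds labeled $u$. Each of its $N$ intervals begins at $u$, where $\Phi\ge c$. Each is followed by a round at $v$, where $\Phi=0$, unless it ends in round $h$. The sum in~\eqref{eq:drift} is thus at least $cN-\Phi_{h+1}$, and~\eqref{eq:budget} gives the claim.

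In the probing case, let $I$ consist of all test rounds other than probes, which is allowed because probes are idle. Telescoping over the test rounds gives
\[
\sum_{\text{probes }t}(\Phi_{t+1}-\Phi_t)\le\Phi_{h+1}+\sum_{t\in I}(\Phi_t-\Phi_{t+1}).
\]
In a probe, $\Phi_t=0$ and the move is uniform, so the left side has mean at least $(c-1)\E_0[N]$. Since also $N\le B$, the claim follows from~\eqref{eq:budget} and~\eqref{eq:drift}.
\end{proof}

The next lemma is a KL-divergence calculation, carried out in Appendix~\ref{app:kl}. Let $\Lambda=\lfloor\log_2T\rfloor+1$ in the switching case and $\Lambda=1$ in the probing case.

\begin{lemma}\label{lem:kl}
The noise can be chosen, independently of $\epsilon$, so that $\bbP(|W_k|>1/8)\le1/8$ for all $k$, and so that in both cases the laws of the states and actions up to round $h$ satisfy
\[
\kl(\bbP_0\,\|\,\bbP_z)\le512\,\Lambda^2\epsilon^2\,\E_0[N],\qquad z=\pm1.
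\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
\epsilon=\min\Big\{\frac18,\ \frac1{128\Lambda}\sqrt{\frac{c}{CR}}\Big\}.
\]
By Lemmas~\ref{lem:charge} and~\ref{lem:kl}, both divergences are at most $1/32$. By Pinsker's inequality, both total variation distances are at most $1/8$.

Let $Q$ be the set of all test rounds in the switching case, and of those congruent to $\varphi$ in the probing case. Then $|Q|=\Theta(T)$. Let $A$ be the event that the player follows $u$ in at least half of the rounds of $Q$. Either $\bbP_1(A)\ge3/8$ or $\bbP_{-1}(A^c)\ge3/8$. For the corresponding $z$, the player fails to follow the benchmark in at least $3|Q|/16$ rounds of $Q$ in expectation. In the probing case, each such round has conditional mean excess at least $\epsilon$. In the switching case, it has excess at least $\epsilon$ unless $|W_{t-n}|>1/8$, which happens in at most $|Q|/8$ rounds in expectation. By~\eqref{eq:cond}, $KR\ge\epsilon|Q|/16$. Substituting for $\epsilon$ gives either $R=\Omega(T)$ or
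\[
R=\Omega\big(c^{1/3}(T/\Lambda)^{2/3}\big).
\]

It remains to remove the logarithm in the switching case when $\kappa=1$. Take $W\equiv0$ and $\epsilon=1/8$. If $\E_0[N]\ge1/2$, Lemma~\ref{lem:charge} gives $R=\Omega(c)=\Omega(T)$. Otherwise $\bbP_0(N=0)\ge1/2$. During the test rounds, the games with $z=0$ and $z=-1$ look the same until the player is first at $u$, so $\bbP_{-1}(N=0)\ge1/2$. On this event every test round has excess at least $1/8$, and~\eqref{eq:cond} gives $R=\Omega(T)$.
\end{proof}

\section{The revealing action game and the set of exponents}
\label{sec:reveal}

We now construct memory structures with prescribed exponents. Each has an absorbing trap $\bot$ and a rest state $e_i$ for each action $i$. Action $i$ leads from both $s^\circ$ and $e_i$ to $e_i$, whatever the move. Such a structure settles, and its regimes are the rest states. We may drop time from the notation, and for every regime $w$ we have $D^w(s^\circ)=1$ and $D^w(\bot)=T$.

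Intermediate values come from a variant of the hide-or-run game~\cite{KS81,AHK07}, related to the Purgatory game of Hansen et al.~\cite{HKM09}. Let $Y=\{\text{wait},\text{throw}\}$. The player \emph{runs} by playing action $1$, and \emph{hides} otherwise. Given a penalty state $b$ and an integer $k\ge1$, a \emph{$k$-gate} consists of new states $g_0,\dots,g_{k-1}$. With the convention $g_k=s^\circ$, the transitions from $g_j$ are
\[
\begin{array}{c|cc}
 &\text{wait}&\text{throw}\\\hline
\text{hide}&g_0&s^\circ\\
\text{run}&g_{j+1}&b
\end{array}
\]
The player must run $k$ times in a row, and the adversary has one throw.

\begin{lemma}\label{lem:gate}
If $M=D^w(b)\ge1$, then
\[
\tfrac12\big(M^{k/(k+1)}-1\big)\le D^w(g_0)\le(k+1)M^{k/(k+1)}+1.
\]
\end{lemma}

\begin{proof}
Let $\alpha=M^{-1/(k+1)}$, so that $\alpha^{-k}=\alpha M=M^{k/(k+1)}$. Suppose the player runs independently with probability $\alpha$ in each round inside the gate, and plays optimally afterwards. Splitting time into blocks of $k$ rounds shows that it leaves the gate within $k\alpha^{-k}$ rounds in expectation. It reaches $b$ only by running in the round of the first throw, which has probability at most $\alpha$. Hence $D^w(g_0)\le k\alpha^{-k}+\alpha M+1$.

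For the lower bound, let $x=\alpha M/2$, $q_j=\alpha^{k-j}$, and $\Psi_j=x(1-q_j)$. Then $\Psi_0=x-1/2$ and $\Psi_k=0\le D^w(s^\circ)$. Assign the value $\Psi_j$ to $g_j$ for $j<k$, and the true values to $b$ and $s^\circ$. Let the adversary throw with probability $q_j$ at $g_j$. The expected value of the next state is at least
\begin{align*}
(1-q_j)(x-\tfrac12)&\ge\Psi_j-\tfrac12&&\text{if the player hides},\\
(1-q_j)\,x\,(1-q_j/\alpha)+q_jM&\ge\Psi_j+q_j(M-x/\alpha)\ge\Psi_j&&\text{if it runs}.
\end{align*}
Since $\Psi_j\le M/2\le T/2$, we have $1+(1-1/T)(\Psi_j-1/2)\ge\Psi_j$. Thus the operator in~\eqref{eq:shapley}, restricted to the gate, does not decrease $\Psi$. It is a monotone contraction with fixed point $D^w$, so $D^w(g_0)\ge\Psi_0$.
\end{proof}

A $k$-gate therefore multiplies the recovery exponent by $k/(k+1)$. For integers $1\le p<q$, start from $\bot$ and add gates with $k=p,\dots,q-1$, using the state $g_0$ of each gate as the penalty state of the next. The product telescopes, giving a state with exponent $p/q$. Together with $s^\circ$ and $\bot$, this provides a state of any rational exponent in $[0,1]$, for all target regimes simultaneously.

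\begin{theorem}\label{thm:realize}
Choose a rational $\rho_{di}\in[0,1]$ for each ordered pair of distinct actions. There is a memory structure $\cM$ such that every observable graph $G$ satisfies
\[
\theta(\cM,G)=\frac23+\frac13\max_{i\in V}\min_{d\in O_i}\rho_{di},
\qquad
O_i=\begin{cases}V\setminus\{i\}&\text{if $i$ is strongly-observable},\\ \Ni(i)&\text{if $i$ is weakly-observable}.\end{cases}
\]
\end{theorem}

\begin{proof}
Let each action $d\ne i$ lead from $e_i$ to a state of exponent $\rho_{di}$, whatever the move. The regimes do not meet, so they do not form a free set. By~\eqref{eq:shapley}, $\rho(e_i,e_j)=\min_{d\ne i}\rho_{di}$ for all $j\ne i$. Moreover, $\sigma(e_i)=0$ if $i$ has a self-loop, and $\sigma(e_i)=\min_{d\in\Ni(i)}\rho_{di}$ otherwise. The larger of $\rho(e_i,e_j)$ and $\sigma(e_i)$ is $\min_{d\in O_i}\rho_{di}$.
\end{proof}

In the \emph{revealing action game} on three actions, action $1$ observes all losses and the other two actions observe nothing.

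\begin{corollary}\label{cor:all}
The exponents $\theta(\cM,G)$ are exactly $1/2$ and the rationals in $[2/3,1]$. Furthermore:
\begin{enumerate}
\item[(a)] For every $K\ge2$ and rational $\theta\in[2/3,1]$, some memory structure gives every observable graph the exponent $\theta$.
\item[(b)] For every rational $\theta\in(2/3,1]$, some memory structure on three actions gives regret $\widetilde\Theta(T^{2/3})$ on every strongly-observable graph, and regret $\Theta(T^\theta)$ in the revealing action game. For $\theta=3/4$, seven states suffice.
\item[(c)] For every $K\ge3$, some memory structure gives at least $K-1$ different exponents to weakly-observable graphs.
\end{enumerate}
\end{corollary}

\begin{proof}
The exponent $1/2$ occurs with one state. For (a), set every $\rho_{di}$ to $3\theta-2$. For (b), set $\rho_{12}=\rho_{13}=3\theta-2$ and all others to zero. The revealing action game then has $\kappa>\rho^*=0$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to constants. Two $1$-gates produce the exponent $1/4$, and the remaining states are $s^\circ,e_1,e_2,e_3,\bot$. For (c), set $\rho_{dK}=(d-1)/K$ and all others to zero. For each $d<K$, take the graph in which $\Ni(K)=\{d\}$ and every other vertex has a self-loop.
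\end{proof}

In the seven-state game, using the revealing action from $e_2$ or $e_3$ costs about $T^{1/4}$. With $N$ such uses, the regret is of order $NT^{1/4}+T/\sqrt N$, which is smallest for $N\approx\sqrt T$.

In all these structures, moves do not affect constant play. The adversaries of Section~\ref{sec:lower} may therefore use a fixed move in the first $n$ rounds, after which their moves depend only on $t$ and $s_t$. The state is then all that they remember about the player. In particular, three bits of memory suffice to force the $T^{3/4}$ rate.

\section{Hidden states}
\label{sec:hidden}

Our lower bounds remain valid if the player does not see $s_t$, but our recovery strategies use the state. A computable classification cannot do without it.

\begin{theorem}\label{thm:hidden}
Suppose that the state is not shown to the player. Given $\cM$, it is undecidable whether the minimax policy regret with bandit feedback is $o(T)$.
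\end{theorem}

The proof, in Appendix~\ref{app:hidden}, places a probabilistic automaton between the rest states and applies a theorem of Gimbert and Oualhadj~\cite{GO10}.

\section{Discussion}
\label{sec:discussion}

We have determined the policy regret exponent for every feedback graph and every finite, observable memory. Apart from the free case, the rate is $c^{1/3}T^{2/3}$ up to logarithms, where $c$ is the price of the most expensive switch or observation that the player needs. If the adversary has no say in how its memory is updated, this price is either bounded or linear, which explains why only three exponents arise for windows. If the adversary can contest the player's return, the price can be $T^\kappa$ for any rational $\kappa\in[0,1]$.

Several questions remain. When switching determines the rate, our bounds differ by a factor of $\log^{2/3}T$. Gan~\cite{Gan26} showed that bandits with unit switching costs have regret $\Theta((T/\log T)^{2/3})$, which suggests that the upper bound is the one to improve when all self-loops are present. We have also made no attempt to optimize the dependence on $|S|$, or the time needed to compute $\theta$.

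Our model allows arbitrary losses at different states. It therefore does not contain the switching cost model of~\cite{CCCEFK26}, in which an observation at one state is informative about the others. A common generalization would be of interest, as would extensions to random transitions and to comparators that react to the state. Finally, Theorem~\ref{thm:hidden} leaves open which rates are possible with a hidden state. The results of Feige et al.~\cite{FKT14} on stateful policies suggest that these include rates of the form $T/\mathrm{polylog}\,T$.

\newpage
\appendix

\section{Summary of results}
\label{app:summary}

\begin{table}[ht]
\centering
\caption{Minimax policy regret exponents. Boldface entries are established in this paper. Graphs that are not observable always have exponent $1$.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
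Memory structure & Strongly-observable & Weakly-observable\\\hline\hline
One state & $1/2$~\cite{ACDK15} & $2/3$~\cite{ACDK15}\\\hline
Window of size $m\ge1$ & $2/3$~\cite{FL18} & $\bm{2/3}$\\\hline
Seven states (Corollary~\ref{cor:all}) & $\bm{2/3}$ & $\bm{3/4}$ (revealing action)\\\hline
All structures with $|Y|=1$ & $\bm{1/2,\ 2/3,\ 1}$ & $\bm{2/3,\ 1}$\\\hline
All structures & $\bm{1/2}$\textbf{, rationals in }$\bm{[2/3,1]}$ & \textbf{rationals in }$\bm{[2/3,1]}$\\\hline
\end{tabular}
\end{table}

\section{Supporting proofs for Section~\ref{sec:upper}}
\label{app:upper}

This appendix proves Theorem~\ref{thm:free}. Any two regimes of a free set meet, so $F$ has exactly one regime per action and $|F|=K$.

Suppose first that all regimes of $F$ share one state sequence and $G$ is strongly-observable. Every action then keeps the player on this sequence, and the remaining game is oblivious. The Exp3.G algorithm has regret $\cO(\sqrt T\log T)$ on any fixed strongly-observable graph~\cite[Theorem 2]{ACDK15}.

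Now suppose that any two regimes meet and all self-loops are present. Divide the rounds after $n$ into periods $0,1,\dots,J$ of length $P$, padding the last with zero losses. For $u,v\in F$, fix an offset $m(u,v)=m(v,u)$ within the period at which they meet. Let $U_0\in F$ be the regime reached in the opening. At the start of period $k$, the player draws $U_{k+1}\sim p_{k+1}$. It follows $U_k$ before offset $m(U_k,U_{k+1})$, and $U_{k+1}$ from that offset on. Period $0$ costs at most $P$, and we ignore it.

Let $\eta=T^{-1/2}$ and $\gamma=4PK\eta$, with $T$ large enough that $\gamma\le1/2$. As in~\cite{NGSA14}, we delay the updates. Set
\[
p_k(u)=(1-\gamma)q_{k-2}(u)+\gamma/K,
\]
where $q_k$ is as in~\eqref{eq:hedge} and is uniform for $k\le1$. Let $\cH_k$ be generated by $U_1,\dots,U_k$. For a round $t$ of period $k\ge1$, let $\pi_t(u)$ be the probability, given $\cH_{k-1}$, that the player follows $u$ in round $t$. Define
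\[
L_k(u)=\sum_{t\text{ in period }k}\ell_t(u),\qquad
\widehat L_k(u)=\sum_{t\text{ in period }k}\frac{\ell_t(u)\,\one\{\text{the player follows $u$ in round }t\}}{\pi_t(u)}.
\]
Then $\E[\widehat L_k\mid\cH_{k-1}]=L_k$, and so $\E\|\widehat L_k\|_1\le KP$. The vector $\widehat L_k$ is $\cH_{k+1}$-measurable, so $p_k$ is $\cH_{k-2}$-measurable. Given $\cH_{k-1}$, the regimes $U_k$ and $U_{k+1}$ are therefore independent, with laws $p_k$ and $p_{k+1}$. If round $t$ has offset $o$, it follows that
\begin{equation}\label{eq:pi}
\pi_t(u)=\sum_{v:\,o<m(u,v)}p_k(u)\,p_{k+1}(v)+\sum_{v:\,o\ge m(u,v)}p_k(v)\,p_{k+1}(u).
\end{equation}
In particular, the player can compute $\widehat L_k$ from its self-loop observations. The distribution $\pi_t$ is the image of $p_k\otimes p_{k+1}$ under a map that, by~\eqref{eq:pi}, sends $p_k\otimes p_k$ to $p_k$. Hence
\begin{equation}\label{eq:close}
\|\pi_t-p_k\|_1\le\|p_{k+1}-p_k\|_1.
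\end{equation}

We claim that $\eta\widehat L_k\le1/2$ coordinatewise. Suppose this holds before period $k$. Then $q_{j+1}/q_j\in[1/2,2]$ for $j<k$, and so $p_{k+1}\ge p_k/2$. By~\eqref{eq:pi}, $\pi_t\ge p_k/2\ge\gamma/(2K)$. Thus $\eta\widehat L_k\le2PK\eta/\gamma=1/2$, proving the claim by induction.

The same inequalities give $q_k\le4q_{k-2}\le8p_k\le16\pi_t$, so $\ip{q_k}{\widehat L_k}\le16P$ always. This has two consequences. First,
\[
\E\sum_uq_k(u)\widehat L_k(u)^2\le16P\,\E\|\widehat L_k\|_1\le16KP^2.
\]
Second, $q_{k+1}(u)\ge q_k(u)(1-\eta\widehat L_k(u))$ implies $\|q_{k+1}-q_k\|_1\le32P\eta$. Therefore $\|p_{k+1}-p_k\|_1$ and $\|p_k-q_k\|_1$ are always $\cO(\eta)$. By~\eqref{eq:close}, the expected loss in period $k$ is at most
\[
\E\ip{p_k}{L_k}+\cO(\eta)=\E\ip{p_k}{\widehat L_k}+\cO(\eta)\le\E\ip{q_k}{\widehat L_k}+\cO(\eta).
\]
Summing over $k$ and applying~\eqref{eq:hedge} and~\eqref{eq:reduce} gives $\E[R_T]=\cO(1/\eta+\eta T)=\cO(\sqrt T)$. \qed

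\section{Supporting proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

Suppose first that $\kappa>\rho^*$. Choose $v\in F$ with $\sigma(v)=\kappa$, and any other $u\in F$. If $\Ni(a(v))$ is empty, there are no probes, and we take $c=T$ and any $\varphi$. Otherwise, let $\varphi$ attain the outer maximum in $\sigma(v)$, and set
\[
c=1+\min_{d\in\Ni(a(v))}\frac1{|Y|}\sum_{y\in Y}D^v\big(\delta(v_\varphi,d,y),\varphi+1\big)=\Theta(T^\kappa).
\]
If a probe followed $u$ or $v$, its action would lead to $u_{\varphi+1}$ or $v_{\varphi+1}$ under every move. This would give $\sigma(v)\le\rho^*$, a contradiction. So the probing case holds.

Next, suppose that $\kappa=\rho^*$ and that some two regimes of $F$ do not meet. Regimes that meet have switching exponent zero, so there are $u,v$ that do not meet and satisfy $\rho(u,v)=\kappa$. The switching case holds with $c=\min_tD^v(u_t,t)\ge1$.

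Finally, suppose that $\kappa=\rho^*$ and that any two regimes meet. Then $\kappa=0$, we may take $c=1$, and $F$ has one regime per action. Since $F$ is not free, some action has no self-loop. If the state sequences are not all equal, let $v$ be the regime of such an action, and choose $u$ and $\varphi$ with $u_\varphi\ne v_\varphi$. If they are all equal, then $G$ is not strongly-observable, so there are distinct $u,v$ with $a(u),a(v)\notin\Ni(a(v))$, and we take any $\varphi$. In either situation a probe follows neither regime, and the probing case holds. \qed

\subsection{Proof of Lemma~\ref{lem:kl}}
\label{app:kl}

We apply the chain rule for relative entropy up to round $h$. Given the past, the laws of the next action and the next state do not depend on $z$, so only the observed losses contribute.

In the probing case, an observation depends on $z$ only in a probe. Its contribution is the divergence between Bernoulli laws with means $1/2$ and $1/2\pm2\epsilon$, which equals $-\frac12\ln(1-16\epsilon^2)\le16\epsilon^2$. The total is at most $16\epsilon^2\E_0[N]$.

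In the switching case, we use the multi-scale random walk of Dekel et al.~\cite{DDKP14}. Index the test rounds by $k=t-n$. Let $k'=k-2^{\nu(k)}$, where $2^{\nu(k)}$ is the largest power of two dividing $k$. Set
\[
W_0=0,\qquad W_k=W_{k'}+\xi_k,
\]
where the $\xi_k$ are independent centered Gaussians of variance $1/(512\Lambda)$. Each $W_k$ is a sum of at most $\Lambda$ increments, so Chebyshev's inequality gives $\bbP(|W_k|>1/8)\le1/8$. Also, any index $j$ satisfies $k'<j\le k$ for at most $\Lambda$ values of $k$, since there is at most one for each value of $\nu(k)$.

Let $\chi_k$ be the indicator that test round $k$ is labeled $u$, with $\chi_0=0$, and let $O_k=W_k+z\epsilon\chi_k$. The player can observe $\ell_t(u)$ only when it is at $u$, and $\ell_t(v)$ only when it is at $v$. Since the regimes do not meet, the observed value is $\mathrm{clip}(1/2+O_k)$ in both situations. It therefore suffices to bound the divergence with $O_k$ recorded in every test round. The label $\chi_k$ is determined before this observation, and
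\[
O_k=O_{k'}+\xi_k+z\epsilon(\chi_k-\chi_{k'}).
\]
The conditional divergence is thus $256\Lambda\epsilon^2\,\one\{\chi_k\ne\chi_{k'}\}$. If $\chi_k\neq\chi_{k'}$, then $\chi_j\ne\chi_{j-1}$ for some $j$ with $k'<j\le k$. There are at most $2N$ such indices $j$, and each accounts for at most $\Lambda$ values of $k$. The total divergence is at most $512\Lambda^2\epsilon^2\E_0[N]$. \qed

\section{Supporting proofs for Section~\ref{sec:hidden}}
\label{app:hidden}

This appendix proves Theorem~\ref{thm:hidden}. The \emph{value} of a probabilistic finite automaton is the supremum, over finite words, of the probability of acceptance. Gimbert and Oualhadj~\cite{GO10} proved that it is undecidable whether an automaton with rational transition probabilities has value $1$.

Take such an automaton, with alphabet $\Sigma$ and common denominator $q$. Let $V=(\Sigma\times\mathbb Z_q)\cup\{\#\}$ and $Y=\mathbb Z_q$. The memory structure has the states $s^\circ$, $e_i$ and $\bot$ of Section~\ref{sec:reveal}, together with the states of the automaton. From $e_i$, any action other than $i$ leads to the initial state of the automaton. Inside the automaton, action $(a,k)$ and move $y$ perform the transition on letter $a$ selected by the residue $k+y$, arranged so that a uniform residue gives the correct transition law. Action $\#$ leads to $s^\circ$ from an accepting state, and to $\bot$ from any other state of the automaton.

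Suppose that the value is $1$. Fix $J$, and a word of some length $l$ that is accepted with probability at least $1-1/J^2$. By spelling this word with uniform residues, the player passes from one rest state to another in $l+3$ rounds, with failure probability at most $1/J^2$ against any adversary. Let the player run Exp3 on $J$ equal batches. It reserves the first $l+3$ rounds of each batch for a passage, feeds back the average loss of the other rounds, and acts as though every passage succeeds. All passages do succeed with probability at least $1-1/J$. The regret is therefore at most $T\sqrt{2K\ln K/J}+T/J+\cO(J(l+3))$. Since $J$ is arbitrary, the minimax regret is $o(T)$.

Now suppose that the value is at most $1-\beta$ for some $\beta>0$. Let the moves be independent and uniform, and let all losses inside the automaton equal $1$. The player learns nothing during a passage, so a passage succeeds with probability at most $1-\beta$. Fix distinct actions $i,j$ and let $h=\lfloor\beta T/8\rfloor$. In the first $h$ rounds, give loss $0$ to the state $e_i$ and loss $1$ to every other state. If the player visits $e_i$ in these rounds with probability less than $1/2$, set all later losses to $1$. The regret is then at least $h/2-1$. Otherwise, in the later rounds give loss $0$ to $e_j$ and loss $1$ to every other state. With probability at least $\beta/2$, the player visits $e_i$ by round $h$ and never reaches $e_j$ afterwards. Constant play of $j$ loses $h$, so the regret is at least $\beta(T-h)/2-h\ge\beta T/4$. Thus the minimax regret is linear. \qed

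\end{document}
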